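# Learning Incomplete Automata with Fewer Queries than States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gentilini [1] showed that the minimum incomplete DFA of a regular language can be learned, without knowing the alphabet, from a number of membership and equivalence queries polynomial in the size of the automaton and the length of the counterexamples. We reduce the dependence on both quantities to a polylogarithmic one, at the price of a quadratic dependence on how much the automaton branches. Let the target have $n$ states, $m$ transitions and $f$ final states, and put $r=m-n+f+1$. We give a deterministic polynomial-time learner that asks $\widetilde O(r)$ equivalence queries and $\widetilde O(r\min(r,n))$ membership queries, for arbitrary counterexamples. For bounded $r$, the total number of queries is polylogarithmic. The exponent $2$ of $r$ cannot be lowered by a deterministic polynomial-time learner.

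**Keywords:** Regular Languages, Active Learning, Incomplete Automata, Query Complexity, Locally Consistent Parsing

## 1. Introduction

In active automata learning, an algorithm reconstructs an unknown regular language by questioning a teacher. Angluin's minimally adequate teacher (MAT) [2] says whether a word belongs to the language, and whether a proposed automaton is correct, supplying a counterexample when it is not. In applications the answers come from experiments on a black-box system, so the number of queries is a central measure of cost.

For a complete DFA with $n$ states over a known alphabet of $k$ letters, the reference bound is that of Rivest and Schapire [3]. They use at most $n$ equivalence queries and $O(kn^2+n\log\ell)$ membership queries, where $\ell$ is the length of the longest counterexample. The later algorithms TTT [4] and $L^\#$ [5] have the same worst-case bound. So does a recent variant of $L^\#$ for systems in which many inputs lead to an error [6]. Lower bounds and trade-offs between the two kinds of queries are studied in [7, 8].

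When few letters are admissible in each state, the natural model is an incomplete DFA, which reads only prefixes of accepted words. Fernando, Rubin and Gopinath [9] exploit this situation by means of a prefix oracle. Gentilini [1, Theorem 5] learns the minimum incomplete DFA from the ordinary teacher and discovers the alphabet on the way. That learner takes $O(kn^2)$ rounds, each with one equivalence query and $O(\ell)$ membership queries, and [1, Section 5] describes how to reduce both figures. Even then a round adds at most one transition, so a target with $m$ transitions always costs at least $m$ equivalence queries.

We show that a learner need not pay for each transition, or for each state. For a target with $f$ final states, define its *branching number* as

$$r=m-n+f+1=1+\sum_q\bigl(\mathrm{outdeg}(q)+[q\text{ is final}]-1\bigr).$$

A state that offers only one way to proceed contributes nothing to the sum. For instance, if $v$ and $z$ begin with different letters, then $v^*z^*$ has $r=4$, however long $v$ and $z$ are. With $\Lambda=\log_2(n+m+\ell+2)$, our learner asks

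$$O(r\Lambda^6)\ \text{ equivalence queries and }\ O\bigl(r\min(r,n)\Lambda^{11}\bigr)\ \text{ membership queries}$$

(Theorem 9). It has the same teacher and the same output as the learner of [1], and it is given neither the alphabet nor any of the parameters. For counterexamples of polynomial length, the total is subquadratic in $n$ when $r\le n^{1-\varepsilon}$, sublinear when $r\le n^{1/2-\varepsilon}$, and polylogarithmic when $r$ is bounded. On every target it is $O((n+m)n\Lambda^2)$.

The improvement is asymptotic, and we have not optimized the powers of $\Lambda$. We claim no gain when $r$ is of the order of $m$. Our intermediate hypotheses are ordinary DFAs of polynomial size but, unlike those of [1], they may be larger than the target.

We take from [1] the principle of adding a transition only when an accepted word proves that it exists. We use the classification trees of Kearns and Vazirani [10] and the binary search of [3]. Our hypotheses have edges labelled by words, and the new ingredient is the rule for shortening a label, together with its analysis. The rule builds on locally consistent parsing [11], in a form close to partitioning sets [12] and synchronizing sets [13]. The analysis of periodic labels uses the heavy and light arcs of Sleator and Tarjan [14].

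Section 2 fixes notation and Section 3 describes the learner. Section 4 proves the main theorem. Section 5 examines how tight the bounds are, and Section 6 lists open questions.

## 2. Preliminaries

**Words.** Positions are the gaps between letters. We write $w(i,j]$ for the factor of $w$ between positions $i$ and $j$, so that $w=w(0,|w|]$. An integer $\pi\ge1$ is a *period* of a word if any two of its letters at distance $\pi$ are equal. By the theorem of Fine and Wilf [15], a word with periods $\pi,\pi'$ and length at least $\pi+\pi'-\gcd(\pi,\pi')$ has period $\gcd(\pi,\pi')$. We use the following consequence.

> **(FW)** Let $z$ have least period $\pi$. If a factor of $z$ of length at least $\pi+\pi'-1$ has period $\pi'$, then $\pi$ divides $\pi'$. In particular, every factor of length at least $2\pi-1$ has least period $\pi$.

Indeed, the factor contains a rotation of $z(0,\pi]$. This rotation is a power of a word of length $\gcd(\pi,\pi')$, so $\gcd(\pi,\pi')$ is a period of $z$.

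**Automata and queries.** Transition functions are partial. For a nonempty regular language $L\subseteq\Sigma^*$, let $\mathcal A_L$ be the minimum DFA that accepts $L$ and reads exactly the set $\mathsf{Prefs}(L)$ of prefixes of words of $L$. The parameters $n,m,f,r$ refer to $\mathcal A_L$, and $1\le r\le m+1$. The empty language will be identified by the first query.

A *membership query* asks whether a word is in $L$. An *equivalence query* submits a DFA, and the teacher either confirms that it accepts $L$ or returns an arbitrary word on which it errs. We let $\ell$ be the length of the longest counterexample received so far. Bounds on time and queries are required to hold at every moment of the execution.

We append a fresh end marker and learn $K=L\#$. Its DFA $\mathcal T$, with transition function $\delta$, is obtained from $\mathcal A_L$ by adding a $\#$-transition from each final state to a new state $\top$, which becomes the only final state. Our hypotheses will have the same form, so each query about $K$ translates into one query about $L$. The *state at a position* of a word $w\in K$ is the state of $\mathcal T$ reached there by the run on $w$.

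**Corridors.** Each state $q\ne\top$ of $\mathcal T$ has out-degree $\deg(q)\ge1$, and

$$\sum_{q\neq\top}(\deg(q)-1)=r-1. \tag{1}$$

Call $q$ *branching* if $\deg(q)\ge2$. The *junctions* are the initial state, the branching states and $\top$. A *corridor* is a nonempty path from a junction to a junction with no junction in its interior. Every accepting run is a concatenation of corridors. A corridor is determined by its first transition, so by (1) there are at most $2(r-1)+1<2r$ corridors.

## 3. Active Learning with Word-Labelled Edges

The learner works in phases $h=2,4,8,\dots$, each starting from scratch. Within a phase, letters are numbered $1,2,\dots$ as they first appear in counterexamples. The phase is abandoned as soon as a letter number or the length of a counterexample reaches $2^h$.

During a phase the learner maintains three objects.

* A set $Q\subseteq\Sigma^*$ of *access words*, which are the leaves of a binary *classification tree*. Each inner node carries a word $s\in\Sigma^*\#$. To *sift* a word $v$, descend from the root, choosing the child at a node $s$ according to whether $vs\in K$.
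* A set of *edges* $(u,x,p,D)$, with *source* $u$, *witness* $x$, *length* $p$ and *reserve* $D\ge0$. The *label* of the edge is $x(0,p]$ and its *endpoint* is $u\,x(0,p]$. Its *target* is $\top$ if $p=|x|$, and otherwise the leaf to which the endpoint sifts. The reserve is the length of the edge that the endpoint will receive if it becomes an access word.
* A *pool* $W\subseteq\Sigma^*\#$ of test suffixes, used only in Section 3.3.

The following invariants will hold.

* **(I)** Every $u\in Q$ belongs to $\mathsf{Prefs}(L)$ and sifts to its own leaf.
* **(II)** For every edge, $u\in Q$, $ux\in K$, $1\le p\le|x|<2^h$, and $x$ is a suffix of a counterexample. If $D>0$, then $p+D<|x|$.
* **(III)** Distinct edges with the same source have witnesses with distinct first letters.

The hypothesis $\mathcal H$ has initial state $\epsilon$ and final state $\top$. Each edge is expanded into a path from its source to its target that spells its label through fresh inner states. By (III), $\mathcal H$ is a DFA.

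```
Algorithm 1: Sparse_Learn
for h = 2, 4, 8, ... do
    Q ← {ε};  no edges;  W ← ∅;  no letter is numbered
    loop
        ask an equivalence query on H
        if the answer is yes then
            remove the end marker from H, trim, minimize and return it
        let w be the counterexample; number its new letters
        if |w| ≥ 2^h or some letter number is ≥ 2^h then leave the loop
        Refine(w)
```

### 3.1. Counterexample Processing

Given a counterexample $w$, start at $u_0=\epsilon$ and follow edges with target in $Q$ for as long as the label of such an edge is a prefix of the unread part of $w$. This gives $w=v_1\cdots v_tz$, where $v_i$ labels an edge from $u_{i-1}$ to $u_i\in Q$, and $z$ ends with $\#$. For $0\le i\le t$, let $\gamma_i\in\{0,1\}$ indicate whether $u_iv_{i+1}\cdots v_tz\in K$.

**Algorithm 2: Refine$(w)$.**

1. If $\gamma_0\ne\gamma_t$, find $i$ with $\gamma_{i-1}\ne\gamma_i$ by binary search. Let $(u_{i-1},x,p,D)$ be the $i$-th edge followed, and add its endpoint $u'=u_{i-1}v_i$ to $Q$. Replace the leaf $u_i$ by an inner node $v_{i+1}\cdots v_tz$ with children $u_i$ and $u'$, placed according to $\gamma_i$ and $\gamma_{i-1}$. If $D>0$, also add the *inherited edge* $(u',\,x(p,|x|],\,D,\,0)$.
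2. Otherwise, if no witness with source $u_t$ begins with the first letter of $z$, add the edge $(u_t,z,|z|,0)$.
3. Otherwise let $e=(u_t,x,p,D)$ be the edge whose witness does, and let $j$ be the length of the longest common prefix of $x$ and $z$. Shorten $e$ by calling Cut$(e,j)$.

**Lemma 1 (Counterexamples).** *Assume (I)–(III). In steps 2 and 3 we have $u_tz\in K$. In step 3 we have $1\le j<p$, and $u_t\,x(0,j]$ leads to a branching state of $\mathcal T$.*

*Proof.* In both steps $\gamma_0=\gamma_t$. If $\mathcal H$ accepted $w$, then $z$ would label an edge from $u_t$ to $\top$. By (II) we would have $\gamma_t=1$, hence $w\in K$, and $w$ would not be a counterexample. So $\mathcal H$ rejects $w$, and $\gamma_t=\gamma_0=1$.

In step 3, the label of $e$ is not a prefix of $z$, since otherwise we would have followed $e$ or $\mathcal H$ would accept $w$. Nor is $z$ a proper prefix of the label, since $z$ ends with $\#$. Thus $1\le j<p$, and the two words $u_tx,u_tz\in K$ continue with different letters after $u_t\,x(0,j]$. ∎

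**Example 2.** The obvious way to shorten $e$ is to give it length $j$, but this is too slow. Let $L=c\{a,b\}^*d$, and let the first counterexample be $cvd$ for a long word $v$. Whenever the label leaving $\epsilon$ is $c\,v(0,i]$ with $i\ge1$, the teacher can return $c\,v(0,i-1]\,d$. The label then loses one letter per round.

Halving the label avoids this, but then nothing confines the endpoints to a small set of states. We need a rule that shrinks labels geometrically and also stops at only a few places in each corridor, although the corridors are unknown.

### 3.2. Anchors

Put $B=8h$ and $T=B+2$. A *scale* is a power of two between $1$ and $2^h$. In this subsection, a word over the numbered letters is padded on both sides with infinitely many blanks, which have number $0$.

The next lemma is a variant of known locally consistent constructions [12, 13]. We prove it in the form we need, using the ruling-set procedure of [16].

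**Lemma 3 (Anchors).** *For every word $w$ and scale $\lambda$ one can compute, in time polynomial in $|w|+\lambda+h$, a set of positions called $\lambda$-anchors, with the following properties.*

1. *Every $2\lambda$-anchor is a $\lambda$-anchor.*
2. *Whether $t$ is a $\lambda$-anchor depends only on the word $w(t-2T\lambda,t+2T\lambda]$.*
3. *An interval of length $CT\lambda$ contains at most $(C+2)T+1$ $\lambda$-anchors.*
4. *If $w(i,i']$ has length at least $2\lambda$ and no period $\le\lambda$, then $[i-2T\lambda,i'+2T\lambda]$ contains a $\lambda$-anchor.*

*Proof.* Call a position $t$ *$\lambda$-irregular* if its *window* $w(t-\lambda,t+\lambda]$ has no period $\le\lambda$. A factor as in item 4 contains the window of an irregular position. Otherwise, consecutive windows inside it would have equal least periods, by (FW) applied to their overlap, and this common period would be a period of the whole factor.

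Two distinct irregular positions at distance at most $\lambda$ are *neighbours*. Their windows differ, since equal windows would have that distance as a period.

We first give neighbours distinct colours. Read the window of $t$ as an integer $I(t)<2^{2\lambda h}$ in base $2^h$. Let $P(t)$ be the product of $|I(t)-I(t')|$ over the neighbours $t'$ of $t$, so that $1\le P(t)<2^{4\lambda^2h}$. Let $\kappa(t)$ be the least positive integer not dividing $P(t)$. The inequality $\mathrm{lcm}(1,\dots,s)\ge2^{s-1}$ [17] gives $\kappa(t)\le4\lambda^2h+1<2^{4h}$. Colour $t$ with the pair $(\kappa(t),\,I(t)\bmod\kappa(t))$, written with $B$ bits. Neighbours $t,t'$ have different colours, because $\kappa(t)$ does not divide $I(t)-I(t')$. The colour of $t$ depends only on the letters within distance $2\lambda$.

Next perform $B$ rounds of deletions on the irregular positions. In round $i$, simultaneously delete every survivor whose $i$-th bit is $1$ and which has a surviving neighbour whose $i$-th bit is $0$. The set $S_\lambda$ of final survivors has three properties.

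* Its elements are more than $\lambda$ apart, since surviving neighbours would have equal colours.
* Every irregular position is within $B\lambda$ of it, since a position deleted in a round has a neighbour that survives that round.
* Whether $t\in S_\lambda$ depends only on the letters within distance $(B+2)\lambda=T\lambda$ of $t$.

If $t\in S_{2\mu}$, its window has no period $\le\mu$, so some $\mu$-irregular position is within $\mu$ of $t$. We can therefore move from $t$ to the leftmost element of $S_\mu$ within distance $(B+1)\mu$. Starting from $t\in S_\lambda$, make such moves for $\mu=\lambda/2,\lambda/4,\dots,1$, and call the result $\alpha_\lambda(t)$. The $\lambda$-anchors are the positions $\alpha_\lambda(t)$ with $t\in S_\lambda$.

Item 1 holds by construction. We have $|\alpha_\lambda(t)-t|\le T\lambda$, so items 3 and 4 follow from the first two properties of $S_\lambda$. The move to scale $\mu$ starts within $(B+1)(\lambda-2\mu)$ of $t$ and depends on letters within $(B+1)\mu+T\mu$ of its start. These distances add up to at most $T\lambda$. Hence both the condition $t\in S_\lambda$ and the offset $\alpha_\lambda(t)-t$ depend only on letters within $T\lambda$ of $t$, which gives item 2. ∎

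### 3.3. Shortening an Edge

Let $e=(u,x,p,D)$ and $j$ be as in step 3 of Refine. Anchors and states refer to the whole word $ux$, but positions are counted from the beginning of $x$. By Lemma 1, the state at $j$ is branching.

If $j\ge64T$, let $\lambda$ be the largest scale with $64T\lambda\le j$, let $J=\lfloor j/4\rfloor$, and let $\pi$ be the least period of $x(J,3J]$. Then

$$16T\lambda\le J,\qquad j<128T\lambda,\qquad j\le 5J. \tag{2}$$

If moreover $\pi\le\lambda$, we need a grid of candidate positions. In this case $J\ge288\pi$, because $T\ge18$. Let $\rho\in[3J,j]$ be maximal such that $x(J,\rho]$ has period $\pi$. Choose a position $a$ as follows.

* If $\pi<2T$, put $a=J$.
* If $\pi\ge2T$, let $\mu$ be the scale with $2T\mu\le\pi<4T\mu$. By (FW), the factor $x(J+2\pi,J+4\pi]$ has no period $\le\mu$. Let $a$ be the leftmost $\mu$-anchor in $[J+\pi,J+5\pi]$, which exists by Lemma 3(4).

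The *grid* consists of the positions $t\equiv a\pmod\pi$ in $[J+\pi,\rho-3\pi]$. Every grid position is followed in $x$ by $y^3$, for one word $y\in\Sigma^\pi$. When $\pi\ge2T$, every grid position is a $\mu$-anchor, by periodicity and Lemma 3(2). Let $g_0$ be the first grid position that is at least $2J$, and let $g_1$ be the last grid position.

A grid position $t$ is *exposed* if $u\,x(0,t]\,s\in K$ for some $s\in W$ that does not begin with $y^3$. Testing this takes $|W|$ membership queries. Such an $s$ ends with $\#$, so it differs from $y^3$ in some letter. Hence

$$\text{if $t$ is exposed, the state at some position in $[t,t+3\pi)$ is branching.} \tag{3}$$

**Algorithm 3: Cut$(e,j)$.** Apply the first case that fits. The source and witness of $e$ do not change, and in Cases 1–3 its reserve is set to $0$.

1. If $j<64T$, the new length is $j$.
2. If $\pi>\lambda$, the new length is the leftmost $\lambda$-anchor in $[J-2T\lambda,3J+2T\lambda]$.
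3. If $g_0$ is exposed, the new length is $g_0$.
4. Otherwise perform a *periodic cut*.
   * If $g_1$ is not exposed, put $g=g_1$. If it is, use binary search between $g_0$ and $g_1$ to find a grid position $g$ that is not exposed while $g+\pi$ is.
   * If no $s\in W$ satisfies $u\,x(0,g]\,s\in K$, add $x(g,|x|]$ to $W$.
   * The new reserve $D$ is the largest number $\pi2^i\le J/2$ with $i\ge0$, and the new length is $g-D$.

For a periodic cut, the interval $[g-D,g]$ is its *span*, the state $q$ at $g$ is its *reference state*, and $(q,y)$ is its *reference pair*. Both ends of the span are grid positions, since $g-D\ge3J/2$.

**Lemma 4 (Progress).** *A cut replaces the length $p$ by some $p'$ with $1\le p'<p$, and either $p'<64T$ or $p'\le\frac{19}{20}p$. Each edge is therefore cut $O(h)$ times. A cut uses $O(h|W|)$ membership queries.*

*Proof.* Recall that $1\le j<p<2^h$. Case 1 is immediate. In Case 2 the anchor exists by Lemma 3(4), and (2) gives $1\le p'\le3j/4+j/32$. In Case 3 we have $2J\le p'\le3J\le 3j/4$. In Case 4 we have $D>J/4\ge j/20$ and $g\le j$. A cut makes $O(h)$ exposure tests and needs no other queries. ∎

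## 4. Correctness and Complexity

Every letter of a positive counterexample occurs in $\mathcal T$. Every letter of a negative one occurs in $\mathcal H$, and hence in an earlier counterexample. So at most $m+1$ letters are ever seen. Consequently every phase has $h=O(\Lambda)$, and the values of $h$ over all phases sum to $O(\Lambda)$.

Until Theorem 9 we fix one phase. Letter numbers never change within it, so we may use its final numbering and consider only words over numbered letters.

**Lemma 5 (Invariants).** *Invariants (I)–(III) hold throughout the phase. The words of $Q$ lead to distinct states of $\mathcal T$ other than $\top$. Hence $|Q|\le n$, and there are at most $|Q|+r-1$ edges.*

*Proof.* The invariants hold initially. In step 1 of Refine, the word $u'$ is a proper prefix of $u_{i-1}x\in K$. It sifted to the leaf $u_i$, and the new inner node separates it from $u_i$. This preserves (I). The inherited edge satisfies (II) because $p+D<|x|$, and it is the only edge with source $u'$. Step 2 preserves the invariants by Lemma 1. Step 3 does so by Lemma 4 and because a periodic cut has $g\le j<|x|$.

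By (I), any two access words are separated by the suffix at their lowest common ancestor, so they lead to distinct states. By (II) and (III), distinct edges begin with distinct transitions of $\mathcal T$. The bound on the number of edges now follows from (1). ∎

It remains to show that $Q$ is small. Call a state a *landmark* if it is the state at a position $t$ of some $w\in K$ and there is a scale $\lambda$ such that

* $\lambda=1$ or $t$ is a $\lambda$-anchor of $w$, and
* the run on $w$ visits a junction within distance $128T\lambda$ of $t$.

Every junction is a landmark. For a grid we have either $\pi<2T$ or $\pi<4T\mu$, so

$$\text{the state at a grid position within $32\pi$ of a junction is a landmark.} \tag{4}$$

By (2), (3) and (4), the new endpoint in Cases 1–3 of Cut always leads to a landmark.

**Lemma 6 (Landmarks).** *There are $O(r\Lambda^2)$ landmarks.*

*Proof.* Take $w,t,\lambda$ as in the definition. Position $t$ lies on a corridor of the run, at distance $d\le128T\lambda$ from its nearer end. Each corridor has $O(T)$ positions with $d\le128T$.

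If $d>128T$, then $\lambda>1$, so $t$ is a $\lambda$-anchor. Choose the scale $\mu\le\lambda$ with $64T\mu<d\le128T\mu$. By Lemma 3(1), $t$ is a $\mu$-anchor of $w$. By Lemma 3(2), it is also a $\mu$-anchor of the label of the corridor, taken as a word by itself. By Lemma 3(3), that label has $O(T)$ $\mu$-anchors within $128T\mu$ of its ends. There are $h+1$ scales and fewer than $2r$ corridors, so the total is $O(rhT)=O(r\Lambda^2)$. ∎

**Lemma 7 (References).** *The periodic cuts have $O(r\Lambda^2)$ distinct reference states and $O(r\Lambda^3)$ distinct reference pairs. The size of $W$ is at most the number of distinct reference states.*

*Proof.* Consider a periodic cut whose reference state is not a landmark. By (4), the run visits no junction within $32\pi$ of $g$. By (3), $g$ did not come from the binary search. Hence $g=g_1$, and $\rho-4\pi<g\le\rho-3\pi$.

It follows that $g$ and $\rho$ lie inside one corridor of the run. This corridor ends at or before $j$, so $\rho<j$. The distance $d$ from $\rho$ to the nearer end of the corridor satisfies

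$$28\pi<d\le j-\rho\le J+3\le\rho-J.$$

Thus the $d$ letters before $\rho$ lie in the corridor and have least period $\pi<d/28$. By the maximality of $\rho$, the next letter, which also lies in the corridor, violates this period. Call a pair $(\rho,\pi)$ with these properties a *break* of the corridor. With positions measured along the corridor, this notion depends only on its label.

Let $(\rho,\pi)$ and $(\rho',\pi')$ be breaks of one corridor, with distances $d,d'\in[2^i,2^{i+1})$ and $0\le\rho'-\rho\le2^{i-1}$. The $2^{i-1}$ letters before $\rho$ belong to both periodic factors, and $2^{i-1}\ge2\max(\pi,\pi')$. By (FW), $\pi=\pi'$. Then $\rho=\rho'$, since otherwise the period would continue past $\rho$. So a corridor has $O(1)$ breaks for each $i$, and $O(h)$ breaks with $d<2^h$.

Given the break, $g$ lies in a known interval of $\pi$ positions. If $\pi<2T$, this leaves $O(T)$ possibilities. Otherwise $\pi$ determines $\mu$, and $g$ is a $\mu$-anchor of the corridor label by Lemma 3(2). Since $\pi<4T\mu$, Lemma 3(3) again leaves $O(T)$ possibilities. Together with Lemma 6, this gives $O(r\Lambda^2)$ reference states.

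Now fix a reference state $q$. After the first periodic cut with this reference state, $W$ contains a word $s$ accepted from $q$. Later cuts with reference state $q$ add nothing to $W$, which proves the bound on $|W|$.

For every reference pair $(q,y)$, the word $s$ begins with $y^3$: either $s$ was added by that cut, or $s$ was already in $W$ and $g$ was not exposed. Take two such pairs with $|y|<|y'|$. The word $y'^3$ has least period $|y'|$ and begins with $y^3$. If $|y'|\le2|y|$, then (FW) would force $|y'|$ to divide $|y|$. So $|y'|>2|y|$. As $|s|<2^h$, the state $q$ belongs to at most $h$ reference pairs. ∎

**Lemma 8 (Access words).** *$|Q|=O(r\Lambda^5)$.*

*Proof.* Call a state *special* if it is a landmark or a reference state. By Lemmas 6 and 7 there are $O(r\Lambda^2)$ special states. Call a periodic cut *used* if the endpoint it produces is added to $Q$ through that edge before the edge is cut again. A used cut gives rise to exactly one inherited edge.

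Each access word other than $\epsilon$ was the endpoint of an edge with target in $Q$. The length of that edge was last set by Cases 1–3 of Cut, by inheritance, or by a periodic cut. In the first situation the endpoint leads to a landmark, and in the second to a reference state. By Lemma 5, it therefore suffices to show that there are $O(r\Lambda^5)$ used cuts.

*Step 1: a forest of cuts.* Say that a periodic cut is a *child* of a used cut $c$ if it is applied to the edge inherited from $c$, at any time, and has the same period $\pi$ as $c$. Periodic cuts without a parent are *roots*.

We claim that every root is applied to an edge whose source leads to a special state. Suppose the source $u$ does not. Then $u$ came from a used cut $c$, with some period $\pi$. The state of $u$ is not branching, so the only edge with source $u$ is the one inherited from $c$. Let $j',J'$ be the parameters of the root. The factor of length $2J'$ that determines its period lies inside the span of $c$. If $J'\ge\pi$, this factor has least period $\pi$ by (FW), and the root would be a child of $c$. So $J'<\pi$, and $j'<4\pi$. The left end of the span of $c$ is then a grid position within $4\pi$ of a branching state. By (4), $u$ leads to a landmark, a contradiction.

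By (1) and Lemma 5, there are $O(r\Lambda^2)$ edges whose sources lead to special states. Lemma 4 now shows that there are $O(r\Lambda^3)$ roots.

Inheritance does not change the concatenation of source and witness. So all spans in one tree of the forest are intervals of a single word $w\in K$. The span of a child lies inside that of its parent and is less than one eighth as long. Spans of siblings share no letter, because after a periodic cut the label ends at the left end of its span. Hence each tree has at most $h$ levels, and the spans on one level share no letter.

*Step 2: spans as walks.* Consider the directed graph whose vertices are the pairs $(q,y)$, with $q$ a state of $\mathcal T$ and $y$ a nonempty word. For a letter $b$, it has an arc

$$(q,bz)\longrightarrow(\delta(q,b),zb)$$

whenever $\delta(q,b)$ is defined. Every vertex has out-degree at most one. The *weight* of $(q,y)$ is the number of vertices from which it is reachable, itself included. It is at most $(n+1)|y|$.

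For every vertex with an incoming arc, declare exactly one such arc *heavy*. If the vertex lies on a cycle, choose the arc of that cycle. Otherwise choose an arc whose tail has maximum weight. All remaining arcs are *light*.

The predecessors of a vertex outside the cycles are reachable from disjoint sets of vertices, so a light arc into such a vertex at least doubles the weight. Weights never decrease along a walk, and a walk that reaches a cycle uses only heavy arcs afterwards. Hence a walk with $|y|<2^h$ takes $O(\Lambda)$ light steps.

Fix a tree with word $w$ and period $\pi$. To a position $t$ in the span of its root, associate the vertex consisting of the state at $t$ and the word $w(t,t+\pi]$. The period continues for at least $3\pi$ letters beyond that span, so these vertices form a walk. The span of each cut in the tree gives a subwalk, which ends at the reference pair of that cut.

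*Step 3: counting.* A light step of the root's walk lies in at most one span on each level. So each tree has $O(\Lambda^2)$ cuts whose walks contain a light step. Over all trees there are $O(r\Lambda^5)$ such cuts.

A walk made of heavy arcs is determined by its last vertex and its length. By Lemma 7 there are $O(r\Lambda^3)$ choices for the last vertex $(q,y)$. The length has the form $|y|2^i<2^h$, which leaves at most $h$ choices. Such walks therefore start from $O(r\Lambda^4)$ different states. Distinct used cuts produce distinct access words, so by Lemma 5 their walks start from distinct states. Hence $O(r\Lambda^4)$ used cuts have no light step. ∎

**Theorem 9.** *Let $L$ be a nonempty regular language whose minimum incomplete DFA $\mathcal A_L$ has $n$ states, $m$ transitions and $f$ final states. Put $r=m-n+f+1$ and $\Lambda=\log_2(n+m+\ell+2)$. Given only membership and equivalence oracles for $L$, the deterministic algorithm Sparse_Learn returns $\mathcal A_L$ in time polynomial in $n+m+\ell$. It asks*

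$$O(r\Lambda^6)\ \text{ equivalence queries and }\ O\bigl(r\min(r,n)\Lambda^{11}\bigr)\ \text{ membership queries.}$$

*These two numbers are also $O((n+m)\Lambda)$ and $O((n+m)n\Lambda^2)$, respectively.*

*Proof.* Let $N$ and $V$ be the largest sizes reached by $Q$ and $W$ in any phase, and put $M=N+r$. By Lemma 5, a phase has fewer than $M$ edges. Each call of Refine adds an access word, adds an edge or cuts an edge. By Lemma 4, phase $h$ therefore makes $O(hM)$ equivalence queries. The algorithm stops only when the teacher accepts the hypothesis, and trimming and minimizing that hypothesis gives $\mathcal A_L$.

Membership queries in phase $h$ have three sources.

* The tests of the $\gamma_i$ cost $O(h)$ queries per call of Refine.
* Each of the $O(hM)$ cuts costs $O(hV)$ queries.
* An endpoint is sifted when its edge is created or cut, and moves one level down whenever its leaf is replaced. There are $O(hM)$ endpoints, and each costs at most $N$ queries in total.

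Summing over the phases gives $O(\Lambda M)$ equivalence queries and $O(\Lambda M(N+\Lambda V+\Lambda))$ membership queries.

By Lemmas 7 and 8, $N,M=O(r\Lambda^5)$ and $V=O(r\Lambda^2)$. We also have $N,V\le n$. Thus $N+\Lambda V+\Lambda=O(\min(r,n)\Lambda^5)$, which gives the first pair of bounds. The second pair follows from $N,V\le n$ and $M\le n+m+1$.

Witnesses, pool words and the words at inner nodes have length at most $\ell+1$. Access words have length at most $n(\ell+1)$, and the scales used are at most $\ell+1$. Each hypothesis has $O((n+m)(\ell+1))$ states. Together with Lemma 3, this shows that the running time is polynomial. ∎

## 5. On the Tightness of the Query Bounds

The following observations use standard adversary and hashing arguments. We include them to calibrate Theorem 9.

**Equivalence queries.** Let $L$ consist of $r$ words of length one, so that its branching number is $r$. A learner that can use only letters it has seen needs $r$ counterexamples to discover the alphabet. The linear dependence on $r$ is therefore necessary.

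**Logarithmic factors.** The languages $a^ta^*$ with $0\le t<2^i$ all have $r=2$. A teacher can maintain an interval of possible values of $t$ and lose at most half of it per query. For an equivalence query, it returns the word $a^s$ whose membership bisects the interval, classified against the hypothesis. This forces $\Omega(i)$ queries from a deterministic learner, so no bound depending on $r$ alone is possible.

**Total number of queries.** The next statement rules out a bound $O(r^{2-\varepsilon}\Lambda^C)$ for any constants $\varepsilon>0$ and $C$.

**Proposition 10.** *Fix a deterministic polynomial-time learner. For every sufficiently large power of two $R$, there is a binary target with $n,r=O(R\log R)$ on which the learner can be forced to ask more than $R^2$ queries. The counterexamples among the first $R^2$ answers have length $O(\log R)$.*

*Proof.* Choose an integer $c\ge1$ such that the learner's hypotheses have at most $(n+m+\ell+2)^c$ states. Put $d=(2c+3)\log_2R$ and $L_0=\{xx: x\in\{0,1\}^d\}$.

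We claim that for every set $X$ of at most $R^2$ words, two distinct languages with $O(dR)$-state DFAs agree with $L_0$ on $X$. A random linear map $\varphi:\mathbb F_2^d\to\mathbb F_2^{\log_2R}$ identifies two given distinct vectors with probability $1/R$. So for some $\varphi$, at most $R$ words of $X\setminus L_0$ belong to

$$L_\varphi=\{xx' : x,x'\in\{0,1\}^d,\ \varphi(x)=\varphi(x')\}\supseteq L_0.$$

A DFA with at most $(2d+1)R$ states accepts $L_\varphi$ by storing the position and a running sum. Remove from $L_\varphi$ the words of $X\setminus L_0$, and optionally one word of $L_0\setminus X$. Tracking the removed words in a trie costs $O(dR)$ further states. This proves the claim.

The teacher answers the first $R^2$ queries according to $L_0$, using counterexamples of length $2d$. By the claim, the answers so far are always valid for a target with $n+m+\ell+2=O(dR)\le R^2$. So each hypothesis has at most $R^{2c}<2^d$ states. Such a hypothesis does have a counterexample of length $2d$: if it accepts all of $L_0$, two distinct words $x,x'\in\{0,1\}^d$ reach the same state, and it accepts $xx'$.

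After at most $R^2$ answers, two targets are still consistent with them, so the learner cannot stop. Both have $r\le m+1\le2n+1=O(R\log R)$. ∎

**Dense targets.** Sparse_Learn can be run alongside any other learner, alternating their queries and stopping when either finishes. The total is at most twice the smaller of the two totals. The logarithmic overhead of Theorem 9 thus need not be paid on targets where an earlier bound is better.

## 6. Conclusions

Minimum incomplete DFAs can be learned from the standard teacher with a number of queries that is quadratic in the branching number and only polylogarithmic in the size of the automaton and the length of the counterexamples.

Three questions remain open. The first is the correct power of $\Lambda$, since the exponents $6$ and $11$ come from multiplying separate worst-case estimates. The second is whether similar bounds hold when every hypothesis must have at most $n$ states. The third, following the direction proposed in [1], is whether the method extends to Wheeler languages when the hypotheses must themselves be Wheeler automata.

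## Declaration on Generative AI

This paper, including its proofs, was written by a generative AI system.
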